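\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\newcommand{\nxt}{\operatorname{next}}
\newcommand{\trail}{\operatorname{trail}}
\newcommand{\Ti}{T_\infty}

\title{Cache Locality of Well-Structured Futures,\\
With and Without Knowledge of the DAG}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A computation with futures is \emph{structured single-touch} if each future is
touched once, by its creator or by a thread that has received it. Herlihy and
Liu showed that work stealing, running future threads first, incurs in
expectation $O(P\Ti^2)$ deviations and $O(CP\Ti^2)$ additional cache misses on
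such computations. Here $P$ is the number of processors, $C$ is the number of
lines in each private cache, and $\Ti$ is the span. Their lower bound on misses
is smaller by a factor of $C$.

We show that the dependence on the span becomes nearly linear if the computation
DAG is known in advance. One can then select, in polynomial time, futures to
replace by ordinary calls, so that every execution by the same scheduler incurs
$O(P\Ti\log^2\Ti)$ deviations and $O(CP\Ti\log^2\Ti)$ additional misses. The
expected running time remains $O(T_1/P+\Ti)$, where $T_1$ is the work. For this
running time, the deviation bound is optimal up to the factor $\log^2\Ti$.

We also show that advance knowledge is necessary. If $P$ exceeds a constant and
$\Ti$ exceeds a constant multiple of $\log(PC)$, then every online scheduler
with this running time incurs $\Omega(CP\Ti^2)$ expected additional misses on
some structured single-touch computation. This closes the factor-$C$ gap for
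work stealing.
\end{abstract}

\section{Introduction}

A scheduler that spreads a computation over processors with private caches
breaks up the sequential order of its instructions. Each break, called a
\emph{deviation}, may force a processor to refill its $C$ cache lines. For
fork-join programs of span $\Ti$ on $P$ processors, randomized work stealing
incurs $O(P\Ti)$ deviations in expectation~\cite{ABB}. For programs with
unrestricted futures, each touch can add $\Omega(\Ti)$ more~\cite{SBGH}.

Herlihy and Liu~\cite{HL} identified a class between these two. Their main
theorem says that on \emph{structured single-touch} computations, work stealing
that runs future threads first incurs $O(P\Ti^2)$ deviations and $O(CP\Ti^2)$
additional cache misses in expectation. They also exhibited executions with
$\Omega(P\Ti^2)$ deviations and $\Omega(P\Ti^2)$ additional misses. Singer, Xu
and Lee~\cite{SXL} later designed proactive work stealing, which can do better
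on general futures, but their deviation bound for this class is again
$O(P\Ti^2)$. The sharper cache analyses of Cole and Ramachandran~\cite{CR} and
of Gu, Napier and Sun~\cite{GNS} concern fork-join algorithms. We know of no
earlier bound for this class that is subquadratic in the span and keeps linear
speedup, even for a scheduler that is given the whole DAG.

We prove three kinds of results. All of them compare with the sequential
execution that runs future threads first, and measure time by charging one step
per node.

First, we replace $\Ti^2$ by $\Ti\log^2\Ti$ when the DAG is known
(Theorem~\ref{thm:inline}). Given the DAG and $P$, we \emph{inline} all but
$O(P\Ti\log^2\Ti)$ futures, that is, turn them into ordinary calls. Unmodified
work stealing then runs in expected time $O(T_1/P+\Ti)$, where $T_1$ is the
work. It incurs $O(P\Ti\log^2\Ti)$ deviations and $O(CP\Ti\log^2\Ti)$ additional
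misses in \emph{every} execution. The choice of futures depends neither on $C$
nor on the memory accesses. Inlining is an old way to control
granularity~\cite{KHM}; our contribution is a choice with this guarantee. In the
worst case, $\Omega(P\Ti)$ deviations are unavoidable at this running time
(Theorem~\ref{thm:offlower}).

Second, we determine the overhead when the DAG is not known
(Theorem~\ref{thm:online}). For $P$ above a constant and $\Ti$ above a constant
multiple of $\log(PC)$, every online scheduler with expected time
$O(T_1/P+\Ti)$ incurs $\Omega(CP\Ti^2)$ expected additional misses in the worst
case. This raises the lower bound of~\cite{HL} by the missing factor $C$, and
extends it from work stealing to all such schedulers.

Third, we examine how far the single-touch restriction can be relaxed. Offline
schedules with the same bounds exist for structured local-touch computations.
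With two touches per future, on the other hand, a speedup of two can require
$2^{\Omega(\Ti)}$ deviations, even offline.

Sections~\ref{sec:model} and~\ref{sec:ws} give the model and the known facts we
use. Section~\ref{sec:structured} proves a separator lemma for structured
single-touch computations. Section~\ref{sec:known} uses it for the upper bound,
and Section~\ref{sec:online} proves the online lower bound.
Section~\ref{sec:other} treats the two other classes, and
Section~\ref{sec:concl} states what remains open.

\section{Model}\label{sec:model}

We use the model of~\cite{HL}. A computation is a DAG with node set $V$, a unique
source (the \emph{root}), a unique sink (the \emph{final node}), and in- and
out-degrees at most two. Its \emph{continuation edges} form disjoint paths called
\emph{threads}. The main thread runs from the root to the final node. Any other
thread $t$ is entered by a \emph{future edge} from a node called its \emph{fork}.
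The \emph{left child} of the fork is the first node of $t$, and the \emph{right
child} is the next node in the fork's own thread. Both have in-degree one.

A \emph{touch edge} leads from a node of $t$ to a node of another thread, called
a \emph{touch} of $t$. The node preceding a touch in its own thread is its
\emph{local parent}. The only edge leaving the last node of $t$ is a touch edge.

The \emph{work} is $T_1=|V|$. The \emph{level} of a node is the largest number of
nodes on a path ending at it. The \emph{span} $\Ti$ is the largest level, and we
assume $\Ti\ge2$. We write $x\preceq y$ if there is a path, possibly empty, from
$x$ to $y$. The \emph{ancestors} and \emph{descendants} of $x$ are
\[
A(x)=\{y:y\preceq x\},\qquad D(x)=\{y:x\preceq y\},
\]
and $A(X)$ and $D(X)$ denote the unions over $x\in X$. A \emph{prefix} is a set
$E$ with $A(E)=E$. The \emph{components} of a set of nodes are those of the
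undirected graph it induces.

The continuation and future edges form the \emph{spawn tree}. A \emph{subtree}
always means a set $S(x)$ consisting of a node $x$ and everything below it in
this tree. We write $<$ for the preorder of the spawn tree, left children first.
Every subtree is an interval of $<$.

Each node $x$ other than the final node has exactly one outgoing edge that is not
a future edge. Call its head $\nxt(x)$. The \emph{trail} of $x$, written
$\trail(x)$, is the path $x,\nxt(x),\nxt(\nxt(x)),\dots$ to the final node.

\section{Work Stealing and Cache Locality}\label{sec:ws}

In each step of a \emph{schedule}, each of $P$ processors executes at most one
node, all of whose parents were executed in earlier steps. Every node is executed
once. The \emph{length}, or running time, is the number of steps. Cache misses
are counted separately.

\emph{Work stealing} here means the parsimonious randomized scheduler
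of~\cite{ABP}, with future threads first. At a fork, a processor pushes the right
child on the bottom of its deque and moves to the left child. After any other
node it moves to a child that has become ready, if there is one. Failing that, it
pops the bottom of its deque or, if the deque is empty, tries to steal from the
top of a random deque.

\begin{fact}[Arora, Blumofe and Plaxton~\cite{ABP}]\label{fact:time}
On $P$ dedicated processors, work stealing executes any computation in expected
time $O(T_1/P+\Ti)$.
\end{fact}

The \emph{sequential execution} is the one produced by work stealing on one
processor. A node other than the root is a \emph{deviation} of a schedule unless
its predecessor in the sequential execution is the previous node executed by the
same processor.

Each node accesses at most one memory block. Each processor has a private, fully
associative LRU cache of $C$ lines, which starts empty and changes only through
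that processor's accesses. The \emph{additional misses} of a schedule are its
misses minus those of the sequential execution.

\begin{fact}[Acar, Blelloch and Blumofe~\cite{ABB}]\label{fact:cache}
A schedule with $\Delta$ deviations has at most $C\Delta$ additional misses.
\end{fact}

This holds for any schedule. The deviations cut the sequential execution into
$\Delta+1$ runs, and the first behaves as it does sequentially. In each other
run, only the first accesses to its first $C$ distinct blocks can behave
differently.

A scheduler is \emph{online} if it chooses each step using only its random bits
and what has been revealed so far: the executed nodes, their children, and the
blocks these nodes access. It may be centralized, and it may know $P$, $C$ and
the distribution from which the computation is drawn. Work stealing is online.

\section{Structured Computations}\label{sec:structured}

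\begin{definition}[\cite{HL}]
A computation is \emph{structured} if, for every thread $t$ with fork $v$, the
local parents of all touches of $t$ are descendants of $v$, and some touch of $t$
is a descendant of the right child of $v$. It is \emph{structured single-touch}
if, moreover, every thread except the main thread has exactly one touch.
\end{definition}

Until Section~\ref{sec:other}, all computations are structured single-touch. The
first lemma is known. Part (a) is Lemma~4.4 of Utterback et al.~\cite{UAFL}, and
part (b) is essentially in~\cite{HL}. We include a short proof.

\begin{lemma}\label{lem:basic}
\begin{enumerate}[(a)]
\item For every node $a$, we have $D(a)=\bigcup_{z\in\trail(a)}S(z)$.
\item The local parent of the touch of a thread is a descendant of the right
child of that thread's fork. Every edge goes forward in $<$, and the sequential
execution follows the order $<$.
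\end{enumerate}
\end{lemma}

\begin{proof}
(a) The union is clearly contained in $D(a)$. We show that each $b\in D(a)$ is in
the union, by induction in topological order. This is immediate if $b=a$ or if
the spawn-tree parent of $b$ is in $D(a)$. Otherwise $b$ is the touch of a thread
$t$ whose last node is in $D(a)$, and hence in $S(z)$ for some $z\in\trail(a)$.
If $z$ were outside $t$, it would be an ancestor of the fork of $t$, and so of
the local parent of $b$. We have excluded this. So $z$ is in $t$, and
$b\in\trail(a)$.

(b) Only touch edges could go backward. Take the threads in decreasing order of
their last nodes. Let $t$ have last node $b$ and touch $x$, and let $u$ be the
right child of its fork. Then $u$ immediately follows $b$ in $<$. By induction
$\trail(u)$ is increasing, so by (a) all descendants of $u$ are later than $b$.
Hence $x>b$ and $b\notin D(u)$. Since $x\ne u$, a path from $u$ to $x$ must enter
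$x$ through its local parent.

Thus every touch becomes ready exactly when a preorder traversal has executed its
local parent, and a single processor performs that traversal.
\end{proof}

The next lemma is our main tool. At any moment of an execution, link each
untouched future to the thread that holds its handle. These links form a tree.
Acyclicity invariants of this kind are familiar from proofs of deadlock freedom
for linearly typed programs; see, for example,~\cite{JBK}. We use the tree to
separate the past and the future of the computation at once.

\begin{lemma}\label{lem:sep}
Let $E$ be a prefix, $W\subseteq V$, and $q\ge1$ an integer. There are sets
$Y\subseteq E$ and $X\subseteq V\setminus E$, each of size at most $q$, such that
every component of $W\setminus(A(Y)\cup D(X))$ has at most $|W|/q$ nodes.
\end{lemma}

\begin{proof}
If $E=\emptyset$, let $X$ consist of the root. If $E=V$, let $Y$ consist of the
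final node. Assume neither holds, and call the edges leaving $E$ \emph{cut
edges}. A path from $E$ to its complement contains exactly one cut edge.

\emph{A tree on the cut edges.} For each non-main thread $t$, fix a \emph{handle
path} from its fork to its touch that passes through the right child of the fork
and the local parent of the touch. It exists by Lemma~\ref{lem:basic}(b). Say
that $t$ \emph{owns} the future edge entering it, its continuation edges, and the
touch edge leaving it. If $t$ owns a cut edge $e$, then its fork is in $E$ and
its touch is not, so its handle path contains exactly one cut edge $e'$. Link $e$
to $e'$. This defines an undirected multigraph $\Gamma_E$ whose vertices are the
cut edges.

We claim that $\Gamma_E$ is a tree. Take a topological order that lists $E$
first, and follow its proper nonempty initial segments. The edges entering a node
form a single vertex or a linked pair just before that node is added, because a
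handle path ends with the continuation edge into the touch. Likewise, the edges
leaving it form a single vertex or a linked pair just after it is added. In
particular, the claim holds for the segment consisting of the root.

Now add a node $v$. Apart from the handle paths that give the two links just
described, no handle path starts or ends at $v$. One that crossed the cut at an
edge entering $v$ now crosses at an edge leaving $v$, and all other crossings are
unchanged. The cut edge of $v$'s own thread also moves from an entering edge to a
leaving edge. Therefore:
\begin{quote}
$(*)$ Contracting the edges entering $v$ to one vertex in the old multigraph, and
the edges leaving $v$ to one vertex in the new one, gives the same multigraph.
\end{quote}
Contracting a link between distinct vertices does not change whether a multigraph
is a tree. This proves the claim.

\emph{Each node gives a connected set.} For $z\in E$, let $\tau(z)$ be the set of
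cut edges whose tail is in $D(z)$. For $z\notin E$, let $\tau(z)$ be the set of
cut edges whose head is in $A(z)$. We claim that $\tau(z)$ is nonempty and
connected in $\Gamma_E$.

Let $z\in E$. Just after $z$ is added, $\tau(z)$ consists of the edges leaving
$z$. When a later node $v$ is added, $\tau(z)$ changes only if it contains an
edge entering $v$. In that case it loses all such edges and gains all edges
leaving $v$. By $(*)$ it stays connected. For $z\notin E$, start just before $z$
is added, when $\tau(z)$ consists of the edges entering $z$, and run the same
argument backward.

If $z$ and $z'$ are adjacent in the DAG, then $\tau(z)\cap\tau(z')\ne\emptyset$.
Indeed, extend their edge to a path from the root to the final node, and take the
cut edge of that path.

\emph{The separator.} For each $z\in W$, put one unit of weight on some vertex of
$\tau(z)$. Root $\Gamma_E$. As long as possible, select a lowest vertex that has
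weight more than $|W|/q$ at or below it, and detach it with everything below it.
At most $q$ vertices are selected. Deleting them from $\Gamma_E$ leaves parts of
weight at most $|W|/q$.

Let $Y$ and $X$ be the tails and the heads of the selected cut edges. If
$z\notin A(Y)\cup D(X)$, then $\tau(z)$ contains no selected edge. So for a
component $K$ of $W\setminus(A(Y)\cup D(X))$, the connected set
$\bigcup_{z\in K}\tau(z)$ lies in one part. That part has weight at least $|K|$.
\end{proof}

\section{Structured Single-Touch Computations}

\subsection{When the DAG Is Known}\label{sec:known}

The plan is to apply Lemma~\ref{lem:sep} at the middle level. We execute $A(Y)$
recursively, then the small components in parallel, and then $D(X)$ recursively.
The difficulty is that $A(Y)$ can be finely interleaved with other nodes in the
order $<$, so executing exactly $A(Y)$ can cause many deviations. We therefore
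allow a recursive call to execute some optional nodes along with those it must
execute. Fix an integer $q\ge1$.

\begin{definition}
A \emph{stage} $(E,W,R,Q,J)$ consists of node sets
$Q\subseteq R\subseteq W\subseteq V\setminus E$ and an interval $J$ of levels,
such that:
\begin{enumerate}[(S1)]
\item $E$, $E\cup R$ and $E\cup W$ are prefixes;
\item every node of $R$ has its level in $J$;
\item if $v\in R$ and $\nxt(v)\in W$, then $\nxt(v)\in R$;
\item $|Q|\le q$ and $W\subseteq D(Q)$.
\end{enumerate}
Its \emph{height} is the number of levels in $J$.
\end{definition}

Here $E$ is already executed, $R$ is required, and $W\setminus R$ is optional. By
(S1), $W$ is \emph{convex}: a path between two nodes of $W$ lies in $W$. Also,
every ancestor of $R$ that lies in $W$ lies in $R$. Call a set $U\subseteq W$
\emph{closed} if $D(U)\cap W=U$. Removing closed sets from $E\cup W$ leaves a
prefix.

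Paths through optional nodes may be much longer than the height. Nevertheless,
every node lies in a closed set whose description is no longer than the height.

\begin{lemma}\label{lem:cover}
Consider a stage of height $k$.
\begin{enumerate}[(a)]
\item If $x\in R$, then $\trail(x)\cap W$ consists of at most $k$ nodes, all in
$R$, and
\[
D(x)\cap W=W\cap\bigcup_{z\in\trail(x)\cap W}S(z).
\]
\item If $x\in W\setminus R$, then $x$ lies in a closed set
$H(x)\subseteq W\setminus R$ that is the intersection of $W$ with a union of at
most $k$ subtrees.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By convexity, $\trail(x)\cap W$ is an initial part of the trail. It lies in
$R$ by (S3), and has at most $k$ nodes by (S2). If $z\in\trail(x)$ and $S(z)$
meets $W$, then $z\in W$ by convexity. Now apply Lemma~\ref{lem:basic}(a).

(b) By (S4) and (a), every $w\in W\setminus R$ has a spawn-tree ancestor in $R$.
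Let $p(w)$ be the lowest one, and let $r(w)$ be its child on the tree path to
$w$. Then $r(w)\in W\setminus R$, so no descendant of $r(w)$ is in $R$. By (S3),
$r(w)\ne\nxt(p(w))$. Hence $r(w)$ is the first node of a thread, and $p(w)$ is
the fork of that thread.

Put $w_0=x$. Given $w_i\in W\setminus R$, let $w_{i+1}$ be the touch of the
thread that starts at $r(w_i)$. Stop if $w_{i+1}\notin W$. Otherwise
$w_{i+1}\in W\setminus R$, and we claim that $p(w_{i+1})$ has a larger level than
$p(w_i)$.

Let $u$ be the right child of $p(w_i)$. Since $p(w_i)\preceq u\preceq w_{i+1}$,
we have $u\in W$, and then $u\in R$ by (S3). By (a), $w_{i+1}\in S(z)$ for some
$z\in R\cap\trail(u)$. As $p(w_{i+1})$ is the lowest tree ancestor of $w_{i+1}$
in $R$, we get $u\preceq z\preceq p(w_{i+1})$. This proves the claim.

So the terms in $W$ are $w_0,\dots,w_\ell$ with $\ell<k$. Let
$H(x)=W\cap\bigcup_{i\le\ell}S(r(w_i))$. This set contains $x$ and avoids $R$. By
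Lemma~\ref{lem:basic}(a),
\[
D(r(w_i))=S(r(w_i))\cup D(w_{i+1}).
\]
For $i<\ell$ we have $D(w_{i+1})\subseteq D(r(w_{i+1}))$, and $D(w_{\ell+1})$
avoids $W$ by convexity. Downward induction on $i$ gives
$D(r(w_i))\cap W\subseteq H(x)$, so $H(x)$ is closed.
\end{proof}

\begin{lemma}\label{lem:split}
Let $(E,W,R,Q,J)$ be a stage of height $k\ge2$. Let $J^-$ consist of the
$\lceil k/2\rceil$ smallest levels of $J$, and let $J^+=J\setminus J^-$. There
are a set $M\subseteq W$ and stages
\[
(E,W^-,R^-,Q^-,J^-)\quad\text{and}\quad(E\cup M,W^+,R^+,Q^+,J^+)
\]
such that:
\begin{enumerate}[(i)]
\item $W^-\subseteq M$, $W^+\subseteq W\setminus M$, and $R\subseteq M\cup R^+$;
\item every component of $M\setminus R^-$ has at most $|W|/q$ nodes;
\item $W^-$, $M$ and $W^+$ are Boolean combinations of $W$ and a common family of
at most $5qk$ subtrees.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $R_0$ be the set of nodes of $R$ with level in $J^-$. Then $E\cup R_0$ is a
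prefix. Apply Lemma~\ref{lem:sep} to this prefix and $W$. Discard the nodes of
$X$ and $Y$ that are outside $W$, and then the nodes of $Y$ that are proper
ancestors of other nodes of $Y$. By (S1), this changes neither $A(Y)\cap W$ nor
$D(X)\cap W$. Now $Y\subseteq R_0$ and $X\subseteq W\setminus R_0$.

\emph{The second stage.} Define
\begin{gather*}
H=\bigcup_{x\in X\setminus R}H(x),\qquad Q^+=X\cap R,\qquad
M=W\setminus\bigl(H\cup D(Q^+)\bigr),\\
W^+=\bigl(W\cap D(Q^+)\bigr)\setminus H,\qquad R^+=R\cap W^+.
\end{gather*}
Since $H$ avoids $R$, we have $R^+=R\setminus M$ and $Q^+\subseteq R^+$. The
three sets
\[
E\cup M,\qquad E\cup M\cup R^+=(E\cup M)\cup(E\cup R),\qquad
E\cup M\cup W^+=(E\cup W)\setminus H
\]
are prefixes, which is (S1). The levels of $Q^+$ lie in $J^+$. This gives (S2),
and also $R_0\subseteq M$. Property (S3) is inherited, and (S4) holds by
definition.

\emph{The first stage.} Put $R^-=A(Y)\cap W$ and $Q^-=Q\cap R^-$. Then
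$R^-\subseteq R_0\subseteq M$. For $y\in Y$, let $a_y$ be the highest spawn-tree
ancestor $a\in W$ of $y$ such that $y$ is the last node of $Y\cap D(a)$ in the
order $<$. It exists because $a=y$ qualifies, and it lies in $R$. Define
\[
N_y=\{z\in D(a_y)\cap W: z>y\},\qquad
W^-=M\setminus\Bigl(D(Q\setminus R^-)\cup\bigcup_{y\in Y}N_y\Bigr).
\]
The set $N_y$ is closed, since edges go forward. It avoids $R^-$, since otherwise
$D(a_y)$ would contain a node of $Y$ later than $y$. The set
$D(Q\setminus R^-)\cap W$ is also closed and avoids $R^-$. Thus
$R^-\subseteq W^-$, and $E\cup W^-$ is a prefix. So is $E\cup R^-=E\cup A(Y)$.
This gives (S1). Properties (S2) and (S4) are immediate.

For (S3), suppose that $v\in R^-$ and $z=\nxt(v)\in W\setminus R^-$. We show that
$z\notin W^-$. Let $y$ be the last node of $Y\cap D(v)$. By
Lemma~\ref{lem:basic}(a), $D(v)=S(v)\cup D(z)$. Since $z\notin A(Y)$, it follows
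that $y\in S(v)\setminus D(z)$. Hence $v$ qualifies in the definition of $a_y$,
and $z\in D(a_y)$. Moreover, either $y=v$, or $v$ is a fork with right child $z$
and $y$ is in the subtree of its left child. In both cases $z>y$, so $z\in N_y$.

\emph{The three conclusions.} We have established (i). The set $M\setminus R^-$
avoids $A(Y)\cup D(X)$, so Lemma~\ref{lem:sep} gives (ii).

For (iii), Lemma~\ref{lem:cover} describes $H$ and $D(Q^+)\cap W$ with at most
$qk$ subtrees in total. It describes $D(Q\setminus R^-)\cap W$ with at most $qk$,
and each $D(a_y)\cap W$ with at most $k$, one of which is $S(a_y)$. To obtain
$N_y$, remove the interval $\{z:a_y\le z\le y\}$. This interval is $S(a_y)$ minus
some of the subtrees hanging off the tree path from $a_y$ to $y$. That path lies
in $R$, so it has at most $k$ nodes and at most $k+1$ hanging subtrees. The total
is at most $q(4k+1)\le5qk$.
\end{proof}

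\begin{theorem}\label{thm:schedule}
Given a structured single-touch computation, $P\ge1$ and $0<\varepsilon\le1$, one
can compute in polynomial time a $P$-processor schedule of length at most
$(1+\varepsilon)T_1/P+\Ti$ with at most
$32\,\varepsilon^{-1}P\Ti\lceil\log_2\Ti\rceil^2$ deviations.
\end{theorem}

\begin{proof}
Let $L=\lceil\log_2\Ti\rceil$ and $q=\lceil PL/\varepsilon\rceil$.

The schedule is a sequence of \emph{rounds}. A round executes a set $Z$ that
extends the executed prefix to another prefix. Its \emph{jobs} are the components
of $Z$. We assign the jobs one at a time to a least loaded processor, which
executes each of its jobs in the order $<$. This is legal because each parent of
a node in a job is either already executed or earlier in the same job. The length
of the round is at most $|Z|/P$ plus the size of its largest job.

We \emph{run} a stage when exactly $E$ has been executed. Afterwards the executed
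set will be a prefix between $E\cup R$ and $E\cup W$.
\begin{itemize}
\item If the height is one, then $R=Q$ by (S2) and (S4). Execute $R$ in one
round. Its jobs are single nodes.
\item Otherwise apply Lemma~\ref{lem:split}. Run the first stage, execute what
remains of $M$ in one round, and run the second stage. By (i), the executed set
is then as promised. The round executes a subset of $M\setminus R^-$, so by (ii)
its jobs have at most $|W|/q$ nodes.
\end{itemize}
Running $(\emptyset,V,V,\{\text{root}\},\{1,\dots,\Ti\})$ executes the whole
computation. The recursion has $\Ti$ leaves, and its other stages occupy $L$
depths. At any one depth, the sets $W$ are disjoint, and so are the intervals
$J$. All the constructions above take polynomial time.

\emph{Length.} The terms $|Z|/P$ sum to $T_1/P$. The largest jobs contribute at
most $\Ti$ at the leaves, and at most $T_1/q$ at each of the $L$ depths. Finally,
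$LT_1/q\le\varepsilon T_1/P$.

\emph{Deviations.} Let $\mathcal S$ contain all the subtrees supplied by (iii).
For each node executed at a leaf, add its subtree and those of its tree children.
Then
\[
|\mathcal S|\le5q\Ti L+3q\Ti\le8q\Ti L.
\]
By induction on depth, every set $W$ and $M$ in the recursion is a Boolean
combination of members of $\mathcal S$ and $V$. By induction on time, so is the
set executed in each round.

Let $z'$ immediately precede $z$ in $<$, and suppose they belong to the same
members of $\mathcal S$. Then every node on the spawn-tree path between them
belongs to exactly those members too. The whole path is therefore executed in one
round, and so in one job. Hence $z$ is not a deviation.

Each member of $\mathcal S$ is an interval of $<$, so it separates at most two
consecutive pairs. There are thus at most $16q\Ti L$ deviations, and
$q\le2PL/\varepsilon$.
\end{proof}

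We now transfer this bound to work stealing. Let $v$ be a fork with right child
$u$, whose future thread has first node $a$, last node $b$ and touch $x$. To
\emph{inline} this future, delete the edges $(v,u)$ and $(b,x)$, regard $(v,a)$
as a continuation edge, and add the continuation edge $(b,u)$. In program terms,
the future becomes a call, and the touch uses a value that is already available.

\begin{theorem}\label{thm:inline}
Given a structured single-touch computation and $P$, one can choose in polynomial
time a set $F$ of $O(P\Ti\log^2\Ti)$ forks with the following properties.
Inlining the futures at all other forks preserves every dependency and the
sequential execution. On the resulting computation, work stealing with future
threads first has expected running time $O(T_1/P+\Ti)$, and each of its
executions incurs
\[
O(P\Ti\log^2\Ti)\text{ deviations}\quad\text{and}\quad
O(CP\Ti\log^2\Ti)\text{ additional misses}.
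\]
Here $T_1$ and $\Ti$ are those of the original computation.
\end{theorem}

\begin{proof}
Take the schedule of Theorem~\ref{thm:schedule} with $\varepsilon=1$, and let $F$
be the set of forks whose right child is a deviation. Let $G$ be the original DAG
and $G'$ the DAG after inlining. Each new edge $(b,u)$ joins consecutive nodes of
$<$. So the preorder is unchanged, all edges still go forward, and the sequential
execution is the same.

Every edge of $G$ is implied by a path in $G'$, by downward induction on its tail
in $<$. For a deleted edge $(v,u)$, take $(v,a)$, a path of $G$ from $a$ to $b$,
and $(b,u)$. For a deleted edge $(b,x)$, take $(b,u)$ and a path of $G$ from $u$
to $x$. In both cases the edges on the path of $G$ have later tails.

The schedule respects each new edge $(b,u)$, because $u$ is not a deviation. It
is therefore a schedule of $G'$, so the span of $G'$ is at most $2T_1/P+\Ti$.
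Fact~\ref{fact:time} gives the running time.

Now $G'$ has $|F|$ forks and $|F|$ touches. Consider a node of $G'$ that is not
the root, a touch, or the right child of a fork. Its only parent is its
predecessor in $<$, and the processor that executes the parent moves directly to
it. So every execution has at most $2|F|$ deviations. Fact~\ref{fact:cache}
bounds the misses.
\end{proof}

A simple example shows that only the factor $\log^2\Ti$ can be removed from the
deviation bound.

\begin{theorem}\label{thm:offlower}
Fix $\alpha\ge1$. For every $P\ge8\alpha$ and every sufficiently large
$d\ge\log_2P$, there is a fork-join computation of span $\Theta(d)$ on which
every schedule of length at most $\alpha(T_1/P+\Ti)$ has $\Omega(Pd/\alpha)$
deviations.
\end{theorem}

\begin{proof}
A balanced fork-join tree starts $m=\lfloor P/(8\alpha)\rfloor$ threads. Each
forks $d$ futures, each a chain of $d$ nodes, and then touches them in reverse
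order. The span is $\Theta(d)$. For large $d$ we have $T_1\le2md^2$ and
$\alpha\Ti\le d^2/4$, so the schedule has length at most $d^2/2$.

If the right child of one of the $d$ forks is not a deviation, its chain finishes
before the later chains of the same thread start. So each of the $m$ threads has
at most $d/2$ such forks, and there are at least $md/2$ deviations.
\end{proof}

\subsection{When the DAG Is Revealed Online}\label{sec:online}

Our lower bound combines two ingredients. One is a chain of futures, each
touching the previous one, which Herlihy and Liu~\cite{HL} used to make one steal
cause many deviations. The other is to hide where the work lies, in the spirit of
the communication lower bounds of Wu and Kung~\cite{WK}. We arrange that any fast
scheduler must search for the work $\Omega(P\Ti)$ times, at a cost of
$\Omega(C\Ti)$ misses each.

\begin{theorem}\label{thm:online}
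Let $\alpha\ge1$, and let $P\ge16\alpha$, $C\ge1$ and
$d\ge\max\{256\alpha,\log_2(PC)\}$ be integers. There is a distribution on
structured single-touch computations, all with span $\Theta(d)$ and the same work
$T_1=2^{\Theta(d)}$, with the following property. Every online scheduler whose
expected running time on each of them is at most $\alpha(T_1/P+\Ti)$ incurs in
expectation at least
\[
\frac{CPd^2}{384\alpha}\text{ additional misses}\quad\text{and}\quad
\frac{Pd^2}{384\alpha}\text{ deviations}.
\]
\end{theorem}

\begin{proof}
A balanced fork-join tree starts $m=\lfloor P/(16\alpha)\rfloor$ independent
\emph{rows}. Note that $P\le32\alpha m$. A row is a sequence of \emph{items}.

\medskip\noindent\emph{Items.} Item $i$ has $d$ groups of $C$ \emph{data blocks}
and one \emph{load block}, none of them shared with another item. Let
$\mathrm{Read}(i,j)$ be a balanced fork-join computation whose $C$ leaves read
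the blocks of group $j$. The item runs the following code, with empty nodes
inserted wherever the model requires them.
\begin{tabbing}
\qquad\=\qquad\=\kill
\>for $j=1,\dots,d$:\\
\>\>$a_j\gets$ future $\{\,\mathrm{Read}(i,j)\,\}$\\
\>\>$z_j\gets$ future $\{\,$touch $z_{j-1}$; \
$b_j\gets$ future $\{\,\mathrm{Read}(i,j)\,\}\,\}$\\
\>$c_i\gets$ future $\{\,$touch $z_d$; \ touch $b_1,\dots,b_d$; \
touch the collectors assigned to $i\,\}$\\
\>touch $a_1,\dots,a_d$\\
\>\emph{gate} node; \ \emph{load}; \ \emph{last} node
\end{tabbing}
We call $c_i$ the \emph{collector} of the item. The load of a \emph{light} item
is one node. The load of a \emph{heavy} item is a balanced fork-join computation
with $\lambda$ nodes, where $\lambda$ is chosen below. Every node of the load
reads the load block. There are no other memory accesses.

An interval $I$ of several items is run as follows. Split it as evenly as
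possible into a first part $I'$ and a second part $I''$, with last items $i'$ and
$i''$. Fork a future that runs $I'$, and then run $I''$ in the current thread.
This future ends with the last node of item $i'$, and it serves as $z_0$ for item
$i'+1$. Assign the collector $c_{i'}$ to $i''$. A collector touches those
assigned to its item in increasing order of $|I|$. The first item of a row omits
the touch of $z_0$. The thread running the whole row ends by touching the last
item's collector.

Every future is touched once. We check that the local parent of each touch is a
descendant of the right child of the corresponding fork. This is immediate except
for the futures $b_j$ and $c_{i'}$. For $b_j$, the required path runs through
$z_j,\dots,z_d$. For $c_{i'}$, use the following statement, which holds by
induction on the splitting: once the last collector of an interval has touched
$z_d$ and all collectors assigned within that interval, it is at a descendant of
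all nodes of thread $z_1$ of the interval's first item. Applied to $I''$, this
gives a path from the last node of item $i'$ to the local parent of the touch of
$c_{i'}$. So the computation is structured single-touch.

\medskip\noindent\emph{The distribution.} A \emph{buffer} is a sequence of
$n=8Cd$ items. A \emph{segment} of depth $d$ is one item. A segment of depth
$j<d$ has the form
\[
\text{buffer},\quad\text{segment of depth }j+1,\quad
\text{buffer},\quad\text{segment of depth }j+1.
\]
A row is a segment $I_0$ of depth zero, so it has $N=2^{\Theta(d)}$ items. In
each row, for $0\le j<d$, an independent fair coin selects one of the two
subsegments of $I_j$ as $I_{j+1}$. The items in the two buffers of each of
$I_0,\dots,I_{d-1}$ are heavy, and all other items are light. Put $w=n\lambda$.
The heavy loads contain $2mdw$ nodes in total, whatever the coins are.

A path passes in order through at most the following: the forks above the items;
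the code of one item, including at most one $a_j$; one chain $z_1,\dots,z_d$; one
$b_j$; collectors; and the final joins. Among the collectors, after $O(d)$ nodes,
it meets touches belonging to strictly increasing intervals. So
$d\le\Ti=O(d+\log(mNC\lambda))$. There are $2^{O(d)}$ nodes outside the heavy
loads, and $P\le2^d$. We can therefore choose $\lambda=2^{\Theta(d)}$ so that
$T_1+P\Ti\le4mdw$ always. Then $\Ti=\Theta(d)$, and the running time $T$ of the
scheduler satisfies
\begin{equation}\label{eq:time}
\mathbb E[T]\le\frac{4\alpha mdw}{P}\le\frac{dw}{4}.
\end{equation}

\medskip\noindent\emph{Open items.} The sequential execution makes no access
between $a_j$ and $b_j$, so it misses exactly once on each block. Define the
\emph{excess} of an item as the number of misses on its blocks beyond one per
block. The excesses are nonnegative, and their sum is the number of additional
misses.

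At a given step, an item is \emph{started} if its gate was executed in an earlier
step, and \emph{finished} if its last node was. It is \emph{active} if it is
started and not finished. It is \emph{open} if it is started and the preceding
item of its row exists and is not finished. We need two observations.
\begin{enumerate}[(O1)]
\item If item $i$ is not finished and a later item $i'$ of its row is started,
then one of $i+1,\dots,i'$ is open. Indeed, the first started item after $i$ is
open.
\item At any step, at most $2P/d$ items with excess below $Cd/2$ are open.
Indeed, when an item is open, all its futures $a_j$ have completed and none of
its futures $b_j$ has begun. Each data block is read only twice. If the excess is
below $Cd/2$, then more than $Cd/2$ of the second reads will be hits, so those
blocks are in caches now. The caches hold $PC$ blocks in total.
\end{enumerate}

\medskip\noindent\emph{Wrong guesses.} Fix a row and $0\le j<d$. Let $\sigma_j$
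be the first step in which a gate in either subsegment of $I_j$ is executed. Call
the first item of the two subsegments whose gate is executed in that step the
\emph{probe}. Put $\sigma_{-1}=0$. No gate of $I_j$ is executed before step
$\sigma_{j-1}$, and in particular $\sigma_{j-1}\le\sigma_j$.

The coin that selects $I_{j+1}$ affects only the loads inside the two
subsegments. If all other coins and the scheduler's random bits are fixed, the
execution through step $\sigma_j$ is therefore the same for both outcomes. So the
probe is outside $I_{j+1}$ with probability $1/2$. When this happens, call the
subsegment containing the probe, together with the buffer just before it, a
\emph{zone}. The zone lies in $I_j\setminus I_{j+1}$, so all zones are disjoint.
Their expected number, over all rows, is $md/2$.

Call a zone \emph{cheap} if the total excess of its items is below $Cd/2$. Let
$Z$ be a cheap zone arising from $I_j$, and let $B$ be its leading buffer. An
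item whose load is executed by more than one processor has positive excess. So
fewer than $Cd/2=n/16$ items of $B$ are of this kind. The loads of the other
items of $B$ contain at least $15w/16$ nodes. Each step executes at most one of
these nodes per active item of $B$.

Let $o_Z(s)$ be the number of open items of $Z$ at step $s$. No item of $B$ is
active at a step $s\le\sigma_{j-1}$. Applying (O1) to successive active items
shows that at most $o_Z(s)+1$ items of $B$ are active at any step $s$. For
$s>\sigma_j$ the probe is started and lies after $B$, so the bound improves to
$o_Z(s)$. Hence
\[
\frac{15w}{16}\le\sigma_j-\sigma_{j-1}+\sum_{s=1}^To_Z(s).
\]
Let $U$ be the number of cheap zones, and sum this inequality over them. The
differences $\sigma_j-\sigma_{j-1}$ contribute at most $T$ per row. By (O2), the
sums contribute at most $2PT/d\le mT/4$ in total. Thus $15wU/16\le5mT/4$, and
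\eqref{eq:time} gives $\mathbb E[U]\le md/3$.

In expectation, then, at least $md/6$ zones are not cheap. Each has excess at
least $Cd/2$, so the expected number of additional misses is at least
$Cmd^2/12\ge CPd^2/(384\alpha)$. Fact~\ref{fact:cache} gives the bound on
deviations.
\end{proof}

By Fact~\ref{fact:time}, work stealing satisfies the hypothesis for an absolute
constant $\alpha$. Combining Theorem~\ref{thm:online} with the $O(CP\Ti^2)$ upper
bound of~\cite{HL} gives the following.

\begin{corollary}
There is a constant $c$ such that, for $P\ge c$ and $\Ti\ge c\log_2(PC)$, the
largest expected number of additional misses of work stealing with future threads
first, over structured single-touch computations of span at most $\Ti$, is
$\Theta(CP\Ti^2)$.
\end{corollary}

\section{Other Kinds of Structured Computations}\label{sec:other}

We consider two ways of allowing a thread to be touched more than once. In the
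computations below every edge goes forward in $<$, so the sequential execution
again follows $<$.

\subsection{Structured Local-Touch Computations}

A computation is \emph{structured local-touch}~\cite{HL} if all touches of each
thread lie in the thread that forked it, after the right child of the fork. We
reduce this case to the previous one by representing a thread's results as a list
with future tails, as in pipelining with futures~\cite{BRM}.

\begin{theorem}
Given a structured local-touch computation and $P$, one can compute in polynomial
time a schedule of length $O(T_1/P+\Ti)$ with $O(P\Ti\log^2\Ti)$ deviations and
$O(CP\Ti\log^2\Ti)$ additional misses.
\end{theorem}

\begin{proof}
Delete a touch edge if another touch edge from the same thread has a later tail
and an earlier head. This preserves all dependencies. The remaining touch edges
of a thread $t$ are $(a_1,x_1),\dots,(a_r,x_r)$, where both sequences increase
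and $a_r$ is the last node of $t$.

For each $i<r$, insert a new fork after $a_i$. Its right child is a new node that
ends the current thread and takes over the touch edge to $x_i$. Its left child is
a new node followed by the rest of $t$. Do this for every thread. The nodes of
each original thread still lie on one path. The thread forked after $a_i$ is
touched only at $x_{i+1}$, whose local parent is a descendant of $x_i$ and hence
of the new right child. The first piece of $t$ is touched only at $x_1$, whose
local parent is a descendant of the right child of the original fork.

The new computation is thus structured single-touch. Its work and span are at
most four times the original ones. It preserves the dependencies and the order
$<$ of the original nodes.

Apply Theorem~\ref{thm:schedule} with $\varepsilon=1$, and erase the new nodes
from the schedule. Let $z'<z$ be consecutive original nodes. If $z$ is now a
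deviation, then some node $y$ with $z'<y\le z$ was a deviation before the
erasure. So the number of deviations does not increase, and
Fact~\ref{fact:cache} bounds the misses.
\end{proof}

\subsection{Structured Two-Touch Computations}

Without the restriction to local touches, two touches per thread already rule
out any deviation bound that is polynomial in $P$ and $\Ti$ at linear speedup.

\begin{theorem}
For every $k\ge1$ there is a structured computation in which each thread is
touched at most twice, with $T_1=\Theta(2^k)$ and $\Ti=\Theta(k)$, such that
every schedule of length at most $T_1/2$, on any number of processors, has at
least $2^k/4$ deviations.
\end{theorem}

\begin{proof}
We use the dependency pattern of parallel prefix sums. The procedure
$\mathrm{Scan}(h,k)$ takes a future $h$ and returns a future. For $k=0$ it forks
$y\gets$ future $\{\,$touch $h\,\}$, executes a chain of $\lambda$ nodes, and
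returns $y$. For $k>0$ it runs:
\begin{tabbing}
\qquad\=\kill
\>$h_1\gets$ future $\{\,$touch $h\,\}$\\
\>$a\gets$ future $\{\,c_1\gets\mathrm{Scan}(h_1,k-1)\,\}$\\
\>$h_2\gets$ future $\{\,$touch $h$; \ touch $a\,\}$\\
\>$c_2\gets\mathrm{Scan}(h_2,k-1)$\\
\>touch $a$\\
\>return future $\{\,$touch $c_1$; \ touch $c_2\,\}$
\end{tabbing}
The main thread forks an empty future $h$, calls $\mathrm{Scan}(h,k)$, and
touches the result. A thread that is touched twice ends with two extra nodes, one
for each touch edge. The local parent of every touch is a descendant of the right
child of the corresponding fork, so the computation is structured.

There are $O(2^k)$ nodes outside the chains. Choose the constant $\lambda$ so
that $T_1\le\frac32\lambda2^k$. A path can descend the recursion, ascend it,
descend through the futures $h$, and ascend through the returned futures, each at
most once. So $\Ti=\Theta(k)$.

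By induction, the end of a call depends on all chains within that call, and a
touch of its argument $h$ depends on all chains before that call. So if the right
child of the fork of some $y$ is not a deviation, the chain that follows starts
only after all earlier chains have ended. A schedule of length at most
$\frac34\lambda2^k$ has at most $\frac34\cdot2^k$ such forks. Each of the other
forks of a future $y$ gives a deviation.
\end{proof}

\section{Conclusions}\label{sec:concl}

For structured single-touch computations run in time $O(T_1/P+\Ti)$, the cache
overhead depends on what is known in advance. Online, in the parameter range of
Theorem~\ref{thm:online}, the $O(CP\Ti^2)$ bound of Herlihy and Liu is optimal
among all such schedulers. Given the DAG, one bit of advice per fork lowers the
overhead of work stealing to $O(CP\Ti\log^2\Ti)$.

Two questions remain open. The worst-case number of deviations for a known DAG
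lies between $\Omega(P\Ti)$ and $O(P\Ti\log^2\Ti)$, and we have determined
neither it nor the corresponding number of misses. Also, our choice of futures
uses the whole DAG, so it suits programs whose DAG is fixed or reused. It would
be useful to know whether less information, such as an estimate of the work below
each fork, is enough.

\end{document}
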